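# Accelerated distributed SAGA: the optimal linear rate when the covariance is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed SAGA is known to converge linearly on quadratics whose local Hessians are close. Its conjugate gradient acceleration needs no such condition, and we show that it is optimal in the Gaussian model of the original analysis. With $K\ge3$ nodes, $d/\gamma$ samples per node in dimension $d$, $\gamma\le1/2$ and an unknown covariance, the best contraction per synchronisation is of order $\gamma^{1/2}K^{-1/4}$. The lower bound allows arbitrary messages of $o(d^2)$ bits. For methods that exchange points and gradients, we find the optimal error exactly.

## 1 Introduction

When a training set is spread over $K$ machines, fitting a model amounts to minimising
$$f(w)=\frac1K\sum_{k=1}^K f_k(w),$$
where only node $k$ knows $f_k$. On a slow network, what matters is the *rate*, the factor by which the distance to the minimiser shrinks per synchronisation. A standard test case is least squares with $n$ Gaussian samples per node in dimension $d$. Rates are then expressed through $K$ and $\gamma=d/n$.

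Several methods remove the dependence on the condition number by solving a corrected problem on each node. DANE (Shamir et al., 2014), GIANT (Wang et al., 2018) and CEASE (Fan et al., 2023) use two synchronisations per iteration. The contraction $O(\gamma)$ per iteration proved by Fan et al. is thus a rate $O(\gamma^{1/2})$, which does not improve with $K$. Debiasing the local inverse Hessians makes further nodes useful (Dereziński et al., 2020; Zhang and Pilanci, 2023). The guarantee of Dereziński et al., stated for sketches of a fixed dataset, corresponds to a rate $(\gamma/K)^{1/4}$ up to logarithms. For a single synchronisation, Dobriban and Sheng (2021) computed the exact error of averaging.

Less is known about the limits of such methods. The lower bounds of Arjevani and Shamir (2015) concern worst-case functions and, beyond one round, restrict the local operations. Methods that are optimal on average have been derived from orthogonal polynomials (Pedregosa and Scieur, 2020; Lacotte and Pilanci, 2020). They are compared with polynomials in one matrix, whereas a cluster can combine $K$ non-commuting Hessians.

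Our starting point is the dSAGA method of Calauzènes and Le Roux (2017). For quadratics with exact local solves, they proved the rate $(1-1/K)\rho$ when $\rho=\max_{k,l}\|I-H_k^{-1}H_l\|<1$, and they estimated $\rho$ for Gaussian data. We improve their result in three ways.

- **A faster rate under no closeness assumption.** The accelerated method converges for every $\rho$ (Lemma 1). For Gaussian data with any covariance and any $\gamma<1$, its rate is (Theorem 2)
$$\left(\frac{(K-1)\gamma^2}{(K-\gamma)(K-(K-1)\gamma)}\right)^{1/4}.$$
- **Exact optimality.** No method built from local gradients and local solves has a smaller limiting error after the same even number of synchronisations (Theorem 4).
- **Optimality among all protocols.** If the covariance is unknown, no protocol with $o(d^2)$ bits has a rate below an absolute constant times $\gamma^{1/2}K^{-1/4}$ (Theorem 6). A known covariance allows the rate $\gamma^{1/2}K^{-1/2}$. On large clusters, not knowing it therefore costs asymptotically at least twice as many synchronisations.

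## 2 Accelerating distributed SAGA

In a synchronisation, all $K\ge2$ nodes broadcast a message simultaneously. As in the original analysis, the losses are quadratic and the inner optimisations are run to convergence. We use the following notation.

- Up to a constant, $f_k(w)=\frac12(w-w_k^*)^\top H_k(w-w_k^*)$ with $H_k\succ0$. Its gradient is $g_k$, and $w^*$ minimises $f$.
- $H=\frac1K\sum_kH_k$, $M=\frac1K\sum_kH_k^{-1}$ and $Z=MH$.
- $\langle u,v\rangle_H=u^\top Hv$, so that $\|w-w^*\|_H^2=2(f(w)-f(w^*))$. The matrix $Z$ is self-adjoint for this inner product.

### 2.1 Algorithm

dSAGA communicates $\bar w^t=\frac1K\sum_kw_k^t$ and $\bar g^t=\frac1K\sum_kg_k(w_k^t)$. The inner loop of node $k$ then converges to the solution of
$$g_k(w_k^{t+1})=g_k(\bar w^t)-\bar g^t.\tag{1}$$
We keep this local problem and change how its solutions are combined.

> **Algorithm 1: accelerated dSAGA**
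>
> Synchronise to obtain $x_0=\frac1K\sum_kw_k^*$, and again to obtain $h_0=\frac1K\sum_kg_k(x_0)$. For $m=0,1,\dots$, while $h_m\neq0$:
>
> 1. Node $k$ solves $g_k(v_k)=g_k(x_m)-h_m$. Synchronise to obtain $z_m=x_m-\frac1K\sum_kv_k=Mh_m$.
> 2. Set $s_m=z_m+\dfrac{h_m^\top z_m}{h_{m-1}^\top z_{m-1}}s_{m-1}$, with $s_0=z_0$.
> 3. Synchronise to obtain $Hs_m=\frac1K\sum_kg_k(x_m+s_m)-h_m$.
> 4. With $\alpha_m=h_m^\top z_m/s_m^\top Hs_m$, set $x_{m+1}=x_m-\alpha_ms_m$ and $h_{m+1}=h_m-\alpha_mHs_m$.

The point $x_m$ is available after $2m+2$ synchronisations. Each one averages a single vector, and there is nothing to tune.

The iteration itself is classical. It is the conjugate gradient method (Hestenes and Stiefel, 1952) with preconditioner $M$, the analogue of the Neumann–Neumann preconditioner of domain decomposition (Bourgat et al., 1989). Our contribution is its exact analysis and the matching lower bounds.

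## 3 Convergence proofs for quadratic losses

Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $Z$.

**Lemma 1 (Convergence).** *For all positive definite $H_k$,*
$$1\le\lambda\le\Lambda\le1+\frac{K-1}{2K}\rho^2.$$
*From the worst starting point, the rate of dSAGA is exactly $\sqrt{\Lambda-1}$, which is at most $(1-1/K)\rho$. Algorithm 1 satisfies*
$$\|x_m-w^*\|_H\le2\left(\frac{\sqrt\Lambda-\sqrt\lambda}{\sqrt\Lambda+\sqrt\lambda}\right)^m\|x_0-w^*\|_H.\tag{2}$$
*Its rate is thus at most $\sqrt{\Lambda-1}/(1+\sqrt\Lambda)$. This is always below one, and at most half the rate of dSAGA.*

*Proof.* Matrix inversion is operator convex, so $M\succeq H^{-1}$ and $\lambda\ge1$. The upper bound follows from
$$Z-I=-\frac1{K^2}\sum_{k<l}(I-H_k^{-1}H_l)(I-H_l^{-1}H_k).$$
Write $e^t=\bar w^t-w^*$. Equation (1) gives $e^{t+1}=e^t-M\bar g^t$ and $\bar g^{t+1}=He^t-\bar g^t$. Hence $e^{t+2}=(I-Z)e^t$, which gives the rate of dSAGA. In other words, two steps of dSAGA make one step of DANE (Shamir et al., 2014, Theorem 2).

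Conjugate gradient minimises $\|R(Z)(x_0-w^*)\|_H$ over polynomials $R$ of degree at most $m$ with $R(0)=1$. Inequality (2) is the usual Chebyshev bound for this minimum. ∎

We now turn to the **Gaussian model**. Node $k$ holds a matrix $X_k$ with $n=N/K$ independent rows of law $\mathcal N(0,\Sigma)$, and responses $y_k=X_k\beta+\sigma\varepsilon_k$ with independent standard Gaussian noise. Its loss is $\frac1{2n}\|X_kw-y_k\|^2$. Both $\beta$ and $\Sigma\succ0$ are arbitrary.

We fix $K$ and $\sigma>0$, and let $d\to\infty$ with $d/n\to\gamma\in(0,1)$. All limits are in probability. Define $a,b\in(0,\pi/2)$ and $\theta$ by
$$\sin^2a=p=\frac\gamma K,\qquad\sin^2b=q=\gamma-p,\qquad\theta=\tan a\tan b=\sqrt{\frac{pq}{(1-p)(1-q)}}.$$
Since $\gamma<1$, we have $a+b<\pi/2$ and $\theta<1$.

The change of variables $w\mapsto\Sigma^{1/2}w$ commutes with both algorithms. Until Section 4.2 we therefore take $\Sigma=I$. We use two known facts.

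**(F1) Strong asymptotic freeness.** The normalised trace and the norm of any polynomial in the $H_k$ converge to those of the same polynomial in free Marchenko–Pastur elements of ratio $\gamma$. These elements live in a $C^*$-algebra with a faithful trace $\tau$. This follows from Fan et al. (2021, Section 4.2), by viewing each $X_k$ as a block of a GOE matrix. Polynomial approximation extends it to inverses and square roots. Under $\tau$, the symbols $H_k,H,M,Z$ denote the limit elements.

**(F2) The Schwinger–Dyson equation.** Let $\partial_k$ be the derivation with $\partial_kH_l=\delta_{kl}\,1\otimes1$, so that $\partial_kH_k^{-1}=-H_k^{-1}\otimes H_k^{-1}$. For every polynomial $F$ in the $H_l^{\pm1}$,
$$\tau(F)-(1-\gamma)\tau(H_k^{-1}F)=\gamma\,(\tau\otimes\tau)(\partial_kF).$$
For functions of $H_k$ alone, this is the formula for the Hilbert transform of the Marchenko–Pastur law. Freeness extends it to all $F$ (Voiculescu, 1998).

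The spectrum of $M$ alone was studied by Lodhia (2021). We need that of $MH$, whose two factors are dependent.

**Theorem 2 (Value of the rate).** *Let $\lambda_\pm=\cos^{-2}(a\pm b)$. The eigenvalue distribution of $Z$ converges to*
$$\mu(dz)=\frac{(1-\gamma)\sqrt{(\lambda_+-z)(z-\lambda_-)}}{2\pi p\,z(z-1)}\,dz\quad\text{on }[\lambda_-,\lambda_+],$$
*and $\lambda\to\lambda_-$, $\Lambda\to\lambda_+$. The rate of dSAGA therefore tends to $\tan(a+b)$, and the rate given by (2) for Algorithm 1 tends to $\sqrt\theta$.*

*Proof.* Call $Y=H_{k_1}^{-1}H_{l_1}\cdots H_{k_j}^{-1}H_{l_j}$ an *even word* of order $j\ge0$. Let $Y_{\le i}$ consist of its first $2i$ letters and $Y_{>i}$ of the others. Apply (F2) to $F=H_kY$ and average over $k$:
$$\tau(HY)-(1-\gamma)\tau(Y)=\gamma\tau(Y)+p\sum_{i=1}^j\big[\tau(Y_{\le i})\tau(Y_{>i})-\tau(Y_{\le i-1})\tau(Y_{>i-1})\big].$$
The sum telescopes to zero, so $\tau(HY)=\tau(Y)$.

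Put $\partial=\sum_k\partial_k$, so that $\partial H=1\otimes1$. Apply (F2) to $F=HY$ and average again. For every linear combination $Y$ of even words, we get
$$(1-p)\tau(Y)-(1-\gamma)\tau(ZY)=p\,(\tau\otimes\tau)(H\,\partial Y).\tag{3}$$
In particular, $\tau(Z)=(1-p)/(1-\gamma)$.

Introduce the formal series $T=(1-\zeta Z)^{-1}$ and $\psi=\tau(T)-1=\zeta\tau(ZT)$. We have
$$\partial T=\zeta\,TM\otimes T-\frac\zeta K\sum_kTH_k^{-1}\otimes H_k^{-1}HT.$$
By symmetry between the nodes, $\zeta\tau(HTH_k^{-1})=\psi$ for each $k$. Hence, for any $Y$,
$$(\tau\otimes\tau)\big(H(\partial T)Y\big)=\psi\,[\tau(TY)-\tau(ZTY)].\tag{4}$$
Taking $Y=T$ in (3) and using (4) gives
$$\psi\,(1-\gamma-p\psi)=\zeta\,(1+\psi)(1-p-p\psi).\tag{5}$$

Let $\mu$ be the limit law of $H^{1/2}MH^{1/2}$, which is supported in $[1,\infty)$, and set $z=1/\zeta$. The solution of (5) that vanishes at $z=\infty$ is
$$\int\frac{x\,\mu(dx)}{z-x}=\psi=\frac{(1-\gamma)z-(1-2p)-(1-\gamma)\sqrt{(z-\lambda_-)(z-\lambda_+)}}{2p(z-1)}.$$
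At $z=1$ the numerator equals $p-q+|q-p|=0$, so there is no atom. Stieltjes inversion gives the stated density. The extreme eigenvalues converge by (F1), since $\tau$ is faithful.

Finally, $\sqrt{\lambda_+-1}=\tan(a+b)$ and $(\sqrt{\lambda_+}-\sqrt{\lambda_-})/(\sqrt{\lambda_+}+\sqrt{\lambda_-})=\theta$. ∎

## 4 Optimality of accelerated dSAGA

We first ask whether the operations of dSAGA could be combined in a better way. We then allow arbitrary messages, and finally discuss large clusters.

### 4.1 Exchanging points and gradients

Let $\mathcal P_t$ and $\mathcal G_t$ be the sets of points and gradients available after $t$ synchronisations. Starting from $\mathcal P_0=\emptyset$ and $\mathcal G_0=\{0\}$, define
$$\mathcal P_{t+1}=\operatorname{aff}\Big(\mathcal P_t\cup\bigcup_kg_k^{-1}(\mathcal G_t)\Big),\qquad\mathcal G_{t+1}=\operatorname{span}\Big(\mathcal G_t\cup\bigcup_kg_k(\mathcal P_t)\Big).$$
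A node may thus evaluate its gradient, minimise its loss plus a linear term, and broadcast any number of results. Repeating these operations locally adds nothing, because $g_k$ is an affine bijection. Memory is unlimited, and the coefficients may depend on the whole dataset.

The class contains Algorithm 1. It also contains dSAGA, GIANT and unregularised DANE started from the local minimisers, with any scalar weights, momentum or line search.

The dimension of $\mathcal P_t$ can grow exponentially with $t$. The next lemma will show that the extra directions do not help.

**Lemma 3 (Words act as polynomials).** *Let $u=H_{k_0}^{-1}H_{l_1}H_{k_1}^{-1}\cdots H_{l_m}H_{k_m}^{-1}$. There is a polynomial $P_u$ of degree at most $m$, with $P_u(1)=1$, such that for every polynomial $R$,*
$$\tau\big(R(Z)\,uH\big)=\int R(z)\,zP_u(z)\,\mu(dz).$$

*Proof.* Let $u[i,j]$ be the subword running from $H_{k_i}^{-1}$ to $H_{k_j}^{-1}$. Put $G_u=\tau(TuH)$, $c_u=\tau(uH)$ and $c=\tau(Z)$. By symmetry, $c_{u[m,m]}=c$. The numbers $\alpha_i=c_{u[i+1,m]}-c_{u[i,m]}$, for $0\le i<m$, therefore sum to $c-c_u$.

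Apply (3) to $Y=TuH$. Differentiate $T$ by (4), then each letter of $u$, then the last factor $H$. This yields
$$(1-p)G_u-(1-\gamma)\frac{G_u-c_u}\zeta=p\Big[\psi G_u-\psi\frac{G_u-c_u}\zeta+\sum_{i<m}\alpha_iG_{u[0,i]}-cG_u+G_u\Big].$$
Let $D=1-\gamma-p\psi$. By (5), $D/\zeta=(1-p)/\psi+1-2p-p\psi$. Substituting this and $1-p=c(1-\gamma)$, we obtain
$$\frac{cD}\psi\,G_u=\frac{c_uD}\zeta-p\sum_{i<m}\alpha_iG_{u[0,i]}.$$
In terms of $Q_u=\zeta G_u/\psi$ and the non-constant series $\chi=-p\psi/D$, this reads
$$c\,Q_u=c_u+\chi\sum_{i<m}\alpha_iQ_{u[0,i]}.$$
By induction on $m$, $Q_u$ is a polynomial in $\chi$ of degree at most $m$, and its value at $\chi=1$ is $1$.

For $0\le j\le m$, the element $Z^jM$ is an average of such words, so $Q_{Z^jM}$ has the same two properties. These $m+1$ polynomials are linearly independent. Indeed, a relation between the series $\tau(TZ^{j+1})$ would make a non-zero polynomial orthogonal to all polynomials in $L^2(\mu)$.

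Hence $Q_u=\sum_{j\le m}\pi_jQ_{Z^jM}$ for some scalars $\pi_j$, and evaluation at $\chi=1$ gives $\sum_j\pi_j=1$. Comparing powers of $\zeta$ in $G_u=\sum_j\pi_j\tau(TZ^{j+1})$ proves the claim with $P_u(z)=\sum_j\pi_jz^j$. ∎

**Theorem 4 (Exact optimal error).** *For each fixed $m\ge0$, both $\min_{w\in\mathcal P_{2m+2}}\|w-w^*\|_H^2$ and the error $\|x_m-w^*\|_H^2$ of Algorithm 1 converge to*
$$\mathcal E_m=\sigma^2\,\frac{\theta^{2m+2}}{1-\theta^{2m+2}}.$$

The case $m=0$ recovers the error of one-shot averaging found by Dobriban and Sheng (2021).

*Proof.* Let $\mathcal V_m$ be spanned by the vectors $Y(w_k^*-w_l^*)$, where $Y$ is an even word of order at most $m$. We have $\mathcal P_1=\mathcal P_2=x_0+\mathcal V_0$. If $\mathcal P_t\subseteq x_0+\mathcal V_m$, then $\mathcal G_{t+1}\subseteq\sum_lH_l\mathcal V_m$, and so $\mathcal P_{t+2}\subseteq x_0+\mathcal V_{m+1}$. Thus
$$x_m\in\mathcal P_{2m+2}\subseteq x_0+\mathcal V_m.$$

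Put $\eta_k=w_k^*-\beta$ and $e=x_0-w^*=\frac1K\sum_k(I-H^{-1}H_k)\eta_k$. Given the designs, the $\eta_k$ are independent with laws $\mathcal N(0,\frac{\sigma^2}nH_k^{-1})$. It follows that
$$\mathbb E[\eta_ke^\top\mid X]=\frac{\sigma^2}N(H_k^{-1}-H^{-1}),\qquad\mathbb E[ee^\top\mid X]=\frac{\sigma^2}N(M-H^{-1}).\tag{6}$$
With probability tending to one, all the inner products below have conditional variance $O(1/n)$. They have the same limits as their conditional means.

*A candidate.* By Theorem 2, $z(z-1)\mu(dz)$ is a multiple of a semicircle law. Its orthogonal polynomials, normalised by $R_m(0)=1$, are
$$R_m(z)=\frac{\mathsf U_m(\ell(z))}{\mathsf U_m(\ell(0))},\qquad\ell(z)=\frac{\lambda_++\lambda_--2z}{\lambda_+-\lambda_-},$$
where $\mathsf U_m$ is the Chebyshev polynomial of the second kind. By (6),
$$\|R_m(Z)e\|_H^2\to\sigma^2p\int R_m^2\,(z-1)\,d\mu=\sigma^2p\int R_m\,(z-1)\,d\mu.$$
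The equality holds because $(R_m-1)/z$ has degree less than $m$.

Since $\ell(0)=(\theta+\theta^{-1})/2$, the function $1/z$ is proportional to $(1-2\theta\ell+\theta^2)^{-1}=\sum_j\theta^j\mathsf U_j(\ell)$. As a function of $m$, the limit is therefore proportional to
$$\frac{\theta^m}{\mathsf U_m(\ell(0))}=\frac{\theta^{2m}(1-\theta^2)}{1-\theta^{2m+2}}.$$
At $m=0$ it equals $\sigma^2p(\tau(Z)-1)=\sigma^2\theta^2/(1-\theta^2)$. Hence the limit is $\mathcal E_m$.

Conjugate gradient does at least as well as the point $w^*+R_m(Z)e$. This point lies in $x_0+\mathcal V_m$, since $Z^je\in\mathcal V_j$ for $j\ge1$. It remains to show that the $H$-orthogonal projection of $R_m(Z)e$ onto $\mathcal V_m$ tends to zero.

*Orthogonality.* Let $Y$ have order at most $m$, and put $u=YH_k^{-1}$ and $u'=YH_l^{-1}$. By (6) and Lemma 3,
$$\langle R_m(Z)e,\,Y(w_k^*-w_l^*)\rangle_H\to\sigma^2p\int R_m\,z\,(P_u-P_{u'})\,d\mu=0,$$
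because $P_u-P_{u'}$ is $z-1$ times a polynomial of degree less than $m$.

*Non-degeneracy.* Cancelling neighbouring letters with equal indices turns an even word into a *reduced* even word. Distinct reduced words are linearly independent in the limit algebra. To see this, centre every letter, which changes a word only by shorter products. By freeness, the centred words are non-zero, mutually orthogonal and orthogonal to all shorter products.

The vectors $Y\eta_k$, with $Y$ reduced of order at most $m$, have limiting Gram matrix $\delta_{kl}\,\sigma^2\gamma\,\tau(Y^*HY'H_k^{-1})$. It is positive definite, because $H$ and $H_k^{-1}$ are bounded below. The space $\mathcal V_m$ corresponds to a fixed subspace of coefficients on this family. It thus has a basis whose Gram matrix has an invertible limit, and whose inner products with $R_m(Z)e$ tend to zero. The projection tends to zero. ∎

### 4.2 Exchanging arbitrary messages

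We now drop all structural assumptions. In a *protocol*, each message is a bit string of prescribed length. It is any measurable function of the sender's data, the earlier messages and a shared random seed. The output $\hat w$ is a function of the messages and the seed. The protocol may know every parameter except $\Sigma$.

We shall find a component of $w^*$ that is a long product of matrices of two alternating kinds. A matrix of the first kind is private to one node. A matrix of the second kind carries information on $\Sigma$ that is hidden from the owners of the two adjacent factors. We reveal one partial product per synchronisation, as in pointer chasing (Nisan and Wigderson, 1993).

Call a sequence of random vectors $u$ with $\|u\|=O_P(1)$ *diffuse given $\mathcal F$* if $u^\top\Xi u\to0$ for every sequence of $\mathcal F$-measurable matrices $0\preceq\Xi\preceq I$ with $\mathbb E\operatorname{tr}\Xi=o(n)$. Changing $u$ by $o_P(1)$ preserves this property.

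**Lemma 5 (One factor).** *Let $r\le n$, and let $Y$ be a centred Gaussian $r\times r$ matrix whose entries have joint covariance at most $(4/n)I$. Assume that:*

1. *$u$ is $\mathcal F'$-measurable and diffuse given $\mathcal F$;*
2. *the conditional law $\nu$ of $Y$ given $\mathcal F'$ is $\mathcal F$-measurable;*
3. *the mutual information $I(Y;\mathcal F')$ is $o(n^2)$.*

*Then $Yu$ is diffuse given $\mathcal F'$.*

*Proof.* Let $\nu_0$ be the law of $Y$. The Gaussian transport inequality (Talagrand, 1996) gives a coupling of $\tilde Y\sim\nu$ and $Y_0\sim\nu_0$ with
$$\mathbb E'\|\tilde Y-Y_0\|_F^2\le\frac8n\,\mathrm{KL}(\nu\,\|\,\nu_0).$$
We choose it as a measurable function of $\nu$ and sample it with fresh randomness, over which $\mathbb E'$ averages.

Both matrices have unconditional law $\nu_0$, so their norms are at most $5$ with probability tending to one. Let $\Delta=(\tilde Y-Y_0)\mathbf 1\{\|\tilde Y-Y_0\|\le10\}$. The matrix $\mathbb E'[\Delta^\top\Delta]/100$ is $\mathcal F$-measurable, is at most $I$, and has expected trace $o(n)$. Since $u$ is diffuse, $\mathbb E'\|\Delta u\|^2\to0$. Hence $\tilde Yu=Y_0u+o_P(1)$.

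Now let $\Xi$ be an $\mathcal F'$-measurable test matrix. The triples $(\Xi,u,Y)$ and $(\Xi,u,\tilde Y)$ have the same law, and $\mathbb E'\|\Xi^{1/2}Y_0u\|^2\le4\|u\|^2\operatorname{tr}\Xi/n\to0$. ∎

**Theorem 6 (Lower bound for all protocols).** *There is an absolute constant $c>0$ with the following property. Fix $K\ge3$, $\gamma\in(0,1)$ and $j\ge1$. For every sequence of protocols with $2j-1$ synchronisations and $o(d^2)$ bits, there are covariances $\frac12I\preceq\Sigma\preceq2I$ such that, for $\beta=0$ and with probability tending to one,*
$$\|\hat w-w^*\|_H^2\ge\sigma^2\left(\frac{c\,\gamma^2}K\right)^j.$$

*Proof.* By scaling, take $\sigma=1$.

**Step 1: a random covariance.** Let $\delta>0$ be a small absolute constant. Put $r=\lfloor\delta^2d\rfloor$, $d'=d-2r$ and $N'=N-2r$. Draw $r\times r$ matrices $A^0,A^1$ with independent $\mathcal N(0,1/n)$ entries, and set
$$X_k=(U_k^0,\;U_k^1,\;V_k^0,\;V_k^1,\;G_k'),\qquad V_k^i=U_k^iA^i+G_k^i.$$
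Here $U_k^i,G_k^i\in\mathbb R^{n\times r}$ and $G_k'\in\mathbb R^{n\times(d-4r)}$ are independent standard Gaussian matrices. Superscripts are read modulo 2.

Given $A^0$ and $A^1$, this is the Gaussian model. With probability tending to one, $\|\Sigma-I\|=O(\delta)$, and $H\succeq\Sigma/6$ because $p\le1/3$. For small $\delta$ we then have $\frac12I\preceq\Sigma\preceq2I$ and $H\succeq I/12$. It suffices to bound the Euclidean error on the last $d'$ coordinates, which we mark by a subscript $V$, for this random $\Sigma$. Averaging then provides a deterministic sequence of covariances.

We condition on the seed and on all the $U_k=(U_k^0,U_k^1)$. We may assume that $\|U_k^\top U_k/n-I\|\le5\delta$ for every $k$, since this has probability tending to one.

Stack the matrices $(G_k^0,G_k^1,G_k')$, and add $r$ rows beginning with $(\sqrt nA^0,\sqrt nA^1)$ and completed by independent standard Gaussians. This gives a standard Gaussian matrix $\Gamma$ of size $(N+r)\times d'$. Let $J_s\in\mathbb R^{d'\times r}$ select the columns with superscript $s$. Let $\varepsilon$ stack the $\varepsilon_k$ and $r$ further independent standard Gaussians.

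Let $P$ be the projection of $\mathbb R^N$ onto the orthogonal complement of the columns of the stacked $U_k$, padded with $r$ zero rows and columns. Eliminating the first $2r$ variables from the least-squares problem gives
$$w_V^*=(\Gamma^\top P\Gamma)^{-1}\Gamma^\top P\varepsilon.$$

**Step 2: test vectors.** Take a sequence of nodes $\omega=(k_1,\dots,k_j)$ whose consecutive terms differ, and let $k_{j+1}=k_j+1$ modulo $K$. For $1\le s\le j$, write $k=k_s$ and $l=k_{s+1}$. Define two $(N+r)\times r$ matrices, which are zero outside the following blocks.

- $B_s$ contains $U_k^s/\sqrt n$ in the rows of node $k$, $U_l^s/\sqrt n$ in the rows of node $l$, and $-I$ in the last $r$ rows.
- $C_s$ contains, in the rows of node $k$, the projection of $U_k^s/\sqrt n$ onto the orthogonal complement of the columns of $U_k^{s-1}$.

Put $D_s=B_sC_s^\top$. By construction, $C_{s+1}^\top B_s=0$.

In operator norm and with absolute constants, the block of $C_s$ is $U_k^s/\sqrt n+O(\delta)$. On $\mathbb R^N$ we also have $P=I-UU^\top/N+O(\delta)$, where $U$ stacks the $U_k$. Therefore
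$$B_s^\top B_s=3I+O(\delta),\qquad C_s^\top C_s=I+O(\delta),\qquad C_s^\top PB_s=(1-2/K)I+O(\delta).$$
We fix $\delta$ small enough that, for all $K\ge3$, we have $\|B_s\|,\|C_s\|\le2$ and
$$\operatorname{tr}(D_s^\top D_s)\le4r,\qquad\operatorname{tr}(PD_s)\ge r/4.\tag{7}$$

Define the Gaussian matrices
$$F_s=\frac{C_s^\top\Gamma J_{s-1}}{\sqrt n},\qquad L_s=\frac{B_s^\top\Gamma J_s}{\sqrt n}=\frac{(U_k^s)^\top G_k^s+(U_l^s)^\top G_l^s}n-A^s,$$
and the vectors
$$u_1=C_1^\top\varepsilon/\sqrt n,\qquad v_s=L_s^\top u_s,\qquad u_{s+1}=F_{s+1}v_s,\qquad v^\omega=J_jv_j.$$

**Step 3: the output is uncorrelated with $v^\omega$.** Split the data of node $k$ into two parts. The part $\Theta_k$ consists of the projections of $V_k^i$ onto the columns of $U_k^i$, for $i=0,1$. The part $\Omega_k$ consists of the two residuals, together with $G_k'$ and $\varepsilon_k$. Let $\Theta=(A^0,A^1,\Theta_1,\dots,\Theta_K)$. Then:

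- $\Theta,\Omega_1,\dots,\Omega_K$ are independent.
- $F_s$ is a function of $\Omega_{k_s}$, and $L_s$ is a function of $\Theta$.
- $L_s$ is independent of the joint data of nodes $k_s$ and $k_{s+1}$. Indeed, everything is jointly Gaussian, and for either node $k$ the covariance between matching columns of $V_k^s$ and $L_s$ is $U_k^s/n-U_k^s/n=0$.

In this step, as each of $u_1,v_1,u_2,\dots$ is computed, we clip its coordinates to $[-n,n]$ and round them to multiples of $1/n$. Each vector changes by $o_P(1)$ and takes $O(d\log d)$ bits.

We enlarge the transcript with messages that the protocol ignores. Node $k_s$ appends $u_s$ to its message at synchronisation $2s-1$. A referee who knows $\Theta$ announces $v_s$ at synchronisation $2s$. The enlarged transcript $\Pi_t$ still has entropy $o(n^2)$.

Each value of $\Pi_t$ corresponds to an event of the form
$$\{\Theta\in S_0\}\cap\bigcap_k\{(\Theta_k,\Omega_k)\in S_k\}.\tag{8}$$
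Each set in (8) is determined by $\Pi_{t-1}$ and by the message, if any, that its owner sends at time $t$. Define
$$\mathcal F_s=\sigma\big(\Pi_{2s-2},\ \Theta,\ (\Omega_k)_{k\ne k_s}\big),\qquad\mathcal F_s'=\sigma\big(\Pi_{2s-1},\ \text{the data of }k_s\text{ and }k_{s+1}\big).$$

We claim that $u_s$ is diffuse given $\mathcal F_s$ and that $v_s$ is diffuse given $\mathcal F_s'$. Before rounding, $u_1$ is centred, independent of $\mathcal F_1$, and has covariance at most $4I/n$. This starts the induction. Write again $k=k_s$ and $l=k_{s+1}$.

*From $u_s$ to $v_s$.* The vector $u_s$ is part of $\Pi_{2s-1}$. Consider the law of $A^0$, $A^1$ and the data of the nodes other than $k,l$, given $\mathcal F_s'$. By (8), it is their law given $(\Theta_k,\Theta_l)$, conditioned on the constraints $S_0$ and $S_i$ for $i\ne k,l$.

The conditional law of $L_s$ is thus determined by $\Theta_k$, $\Theta_l$, $\Pi_{2s-2}$ and the messages of the other nodes at time $2s-1$. All of these are $\mathcal F_s$-measurable. Since $L_s$ is independent of the data of $k$ and $l$, the information $I(L_s;\mathcal F_s')$ is at most the entropy of $\Pi_{2s-1}$. Lemma 5 applies with $Y=L_s^\top$.

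*From $v_s$ to $u_{s+1}$.* The vector $v_s$ is part of $\Pi_{2s}$. By (8), the law of $\Omega_l$ given $\mathcal F_{s+1}$ is its original law conditioned on $(\Theta_l,\Omega_l)\in S_l$. It is determined by $\Theta_l$, $\Pi_{2s-1}$ and the message of node $l$ at time $2s$, which are all $\mathcal F_s'$-measurable. Also, $I(F_{s+1};\mathcal F_{s+1})$ is at most the entropy of $\Pi_{2s}$. Lemma 5 applies with $Y=F_{s+1}$, and the claim follows.

We may project $\hat w_V$ onto a ball of fixed radius that contains $w_V^*$ with probability tending to one, as this can only reduce the error on that event. The output is $\mathcal F_j'$-measurable. Taking $\Xi$ to be the projection onto the line spanned by $J_j^\top\hat w_V$, we obtain
$$\langle\hat w_V,v^\omega\rangle\to0.\tag{9}$$

**Step 4: the minimiser is correlated with $v^\omega$.** We use the leading order of Wick's formula (Mingo and Speicher, 2017; Redelmeier, 2014, for real matrices). Let $\mathcal W$ be a product of a fixed number of factors $\Gamma/\sqrt n$, $\Gamma^\top/\sqrt n$ and deterministic matrices of bounded norm. Up to $o_P(1)$, the quantity $n^{-1}\operatorname{tr}\mathcal W$ is a sum over the non-crossing pairings that match each $\Gamma$ with a $\Gamma^\top$. A pairing is evaluated by repeatedly *contracting* paired neighbours, that is, by replacing $\Gamma D\Gamma^\top$ or $\Gamma^\top D\Gamma$ with $(\operatorname{tr}D)I$.

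Our vectors are combinations of terms $n^{-1/2}\mathcal W\varepsilon$, so their inner products are such traces up to $o_P(1)$. A non-crossing pairing that joins two factors of the same vector also joins two neighbouring factors of that vector. When these pairings contribute nothing, only the nested pairing between the two vectors remains. It requires them to have equally many Gaussian factors.

With $E_s=J_sJ_s^\top$, we have
$$v^\omega=n^{-j}E_j\Gamma^\top D_j\,\Gamma E_{j-1}\Gamma^\top D_{j-1}\cdots\Gamma E_1\Gamma^\top D_1\,\varepsilon.$$
Every contraction of neighbours vanishes here, because $E_sE_{s-1}=0$ and $D_{s+1}D_s=0$. Hence
$$\langle v^\omega,v^{\omega'}\rangle=\prod_{s=1}^j\frac{r\operatorname{tr}(D_s^\top D_s')}{n^2}+o_P(1).\tag{10}$$
If $k_s\ne k_s'$, then $C_s$ and $C_s'$ have disjoint row supports, and the product is zero.

To expand $w_V^*$, put $\Phi=P\Gamma/\sqrt{N'}$ and $p'=d'/N'\le1/3$. Starting from $\xi_0=0$ and $\xi_1'=P\varepsilon/\sqrt{N'}$, define
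$$\xi_m=\Phi^\top\xi_m'-\xi_{m-1},\qquad\xi_{m+1}'=\Phi\xi_m-p'\xi_m'.$$
The contractions of $\Phi^\top\Phi$ and $\Phi\Phi^\top$ are $I$ and $p'P$. So $\xi_m$ is obtained from $(\Phi^\top\Phi)^{m-1}\Phi^\top\xi_1'$ by summing over all sets of disjoint neighbouring pairs, each pair being contracted and given a sign $-1$. By inclusion–exclusion, the pairings that join neighbours inside $\xi_m$ cancel. It follows that $\|\xi_m\|^2=(p')^m+o_P(1)$ and
$$\langle\xi_m,v^\omega\rangle=\mathbf 1\{m=j\}\prod_{s=1}^j\frac{r\operatorname{tr}(PD_s)}{nN'}+o_P(1).$$

The recursion gives $\Phi^\top\Phi\,\xi_m=\xi_{m+1}+\xi_m+p'(\xi_m+\xi_{m-1})$, while $\Phi^\top\Phi\,w_V^*=\xi_1$. For any fixed $h\ge j$, we deduce
$$\Phi^\top\Phi\Big(w_V^*-\sum_{m=1}^h(-1)^{m-1}\xi_m\Big)=(-1)^h(\xi_{h+1}+p'\xi_h).$$
With probability tending to one, $\Phi^\top\Phi\succeq I/6$. The remainder in parentheses thus has norm $O(3^{-h/2})+o_P(1)$. Letting $h\to\infty$ after $d$, and using (7), we obtain
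$$(-1)^{j-1}\langle w_V^*,v^\omega\rangle\ge\Big(\frac{r^2}{4Kn^2}\Big)^j-o_P(1).\tag{11}$$

**Step 5: summing over sequences.** There are $Q=K(K-1)^{j-1}\ge(2K/3)^j$ sequences $\omega$. By (7) and (10), the vector $\sum_\omega v^\omega$ has squared norm at most $Q(4r^2/n^2)^j+o_P(1)$. We take its inner product with $w_V^*-\hat w_V$. By (9), (11) and the Cauchy–Schwarz inequality,
$$\|\hat w_V-w_V^*\|^2\ge Q\Big(\frac{r^2}{64K^2n^2}\Big)^j-o_P(1)\ge\Big(\frac{\delta^4\gamma^2}{96K}\Big)^j-o_P(1).$$
Together with Step 1, this proves the theorem with $c=\delta^4/1200$. ∎

### 4.3 Consequences for large clusters

By Theorem 4, after $2j$ synchronisations and for every covariance, Algorithm 1 has limiting error
$$\mathcal E_{j-1}\le\sigma^2\Big(\frac{\theta^2}{1-\theta^2}\Big)^j\le\sigma^2\Big(\frac{\gamma^2}{K(1-\gamma)}\Big)^j.$$
On the instances of Theorem 6, rounding its messages to $O(\log d)$ bits per coordinate leaves this limit unchanged. Indeed, the number of steps is fixed and, since every $\mathcal E_m$ is positive, the denominators stay bounded away from zero.

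For $K\ge3$ and $\gamma\le1/2$, the best rate that holds for all covariances is therefore $\gamma^{1/2}K^{-1/4}$, up to absolute constants.

If $\Sigma$ is known, conjugate gradient with preconditioner $\Sigma^{-1}$ needs one synchronisation per iteration. Its condition number tends to $(1+\sqrt p)^2/(1-\sqrt p)^2$, which gives the rate $\gamma^{1/2}K^{-1/2}$. For fixed $\gamma$ and growing $K$, not knowing $\Sigma$ thus multiplies the number of synchronisations per digit of accuracy by at least $2-o(1)$.

The table gives some values. Its third column is the estimate $(1-1/K)\,2\sqrt\gamma/(1-\sqrt\gamma)$ of Calauzènes and Le Roux, whose condition $\rho<1$ becomes $\gamma<1/9$.

| $K$ | $\gamma$ | Original estimate | dSAGA: $\tan(a+b)$ | Algorithm 1: $\sqrt\theta$ |
|---|---|---|---|---|
| 2 | 0.01 | 0.111 | 0.142 | 0.071 |
| 100 | 0.1 | 0.916 | 0.367 | 0.102 |
| 100 | 0.6 | no guarantee | 1.421 (diverges) | 0.307 |

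The first row shows that the original Gaussian estimate, which its authors presented as indicative, is not always an upper bound on the true rate. None of our proofs uses it.

## 5 Conclusion

Combining the local solves of dSAGA by conjugate gradient gives linear convergence for all positive definite Hessians. For Gaussian data, the resulting error is exactly optimal among methods that exchange points and gradients. When the covariance is unknown, $K\ge3$ and $\gamma\le1/2$, its rate is also optimal up to an absolute constant among all protocols with subquadratic communication.

Several questions are left open. Our analysis assumes quadratic losses and exact inner loops, and the lower bounds keep $K$ and the number of synchronisations fixed as the dimension grows. We have not optimised the constant in Theorem 6, and we do not know the exact optimal rate for arbitrary protocols.

## References

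- Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Bourgat, J.-F., Glowinski, R., Le Tallec, P. and Vidrascu, M. (1989). Variational formulation and algorithm for trace operator in domain decomposition calculations. *Domain Decomposition Methods*, SIAM.
- Calauzènes, C. and Le Roux, N. (2017). Distributed SAGA: Maintaining linear convergence rate with limited communication. arXiv:1705.10405.
- Dereziński, M., Bartan, B., Pilanci, M. and Mahoney, M. W. (2020). Debiasing distributed second order optimization with surrogate sketching and scaled regularization. *NeurIPS*. arXiv:2007.01327.
- Dobriban, E. and Sheng, Y. (2021). Distributed linear regression by averaging. *Annals of Statistics*. arXiv:1810.00412.
- Fan, J., Guo, Y. and Wang, K. (2023). Communication-efficient accurate statistical estimation. *JASA*. arXiv:1906.04870.
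- Fan, Z., Sun, Y. and Wang, Z. (2021). Principal components in linear mixed models with general bulk. *Annals of Statistics*. arXiv:1903.09592.
- Hestenes, M. R. and Stiefel, E. (1952). Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*.
- Lacotte, J. and Pilanci, M. (2020). Optimal randomized first-order methods for least-squares problems. *ICML*.
- Lodhia, A. (2021). Harmonic means of Wishart random matrices. *Random Matrices: Theory and Applications*.
- Mingo, J. A. and Speicher, R. (2017). *Free Probability and Random Matrices*. Springer.
- Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*.
- Pedregosa, F. and Scieur, D. (2020). Acceleration through spectral density estimation. *ICML*.
- Redelmeier, C. E. I. (2014). Real second-order freeness and the asymptotic real second-order freeness of several real matrix models. *IMRN*.
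- Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*. arXiv:1312.7853.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*.
- Voiculescu, D. (1998). The analogues of entropy and of Fisher's information measure in free probability theory, V. *Inventiones Mathematicae*.
- Wang, S., Roosta-Khorasani, F., Xu, P. and Mahoney, M. W. (2018). GIANT: Globally improved approximate Newton method for distributed optimization. *NeurIPS*. arXiv:1709.03528.
- Zhang, F. and Pilanci, M. (2023). Optimal shrinkage for distributed second-order optimization. *ICML*. arXiv:2402.01956.
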